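# Approximating generalized fractional programs with arbitrarily many ratios over convex sets of bounded dominance rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a monotone function $G$ of $p$ positive linear ratios over a compact convex set, where $G$ has a fixed growth exponent and is given by an evaluation oracle. The known approximation schemes for this problem take time exponential in $p$. We introduce an integer invariant of a convex set, its dominance rank, which decides when this growth can be avoided. If the numerators and denominators are nonnegative on a set of bounded dominance rank containing the feasible set, then any fixed relative accuracy is reached with polynomially many single-ratio problems and evaluations of $G$. The polynomial depends only on $p$ and on a logarithmic measure of the range of the data. This covers ellipsoids, $\ell_q$-balls with fixed $1<q<\infty$, and sets defined by boundedly many convex polynomial inequalities of bounded degree, in every dimension. Conversely, over any family of feasible sets of unbounded dominance rank, every constant-factor algorithm needs exponentially many evaluations. If the witnesses of large rank can be constructed in polynomial time, even sums of ratios are NP-hard to approximate within any constant factor. For ellipsoids, the optimal exponent of $p$ at relative error $\varepsilon$ is of order $1/\varepsilon^2$.

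**MSC:** 90C32; 90C26; 68W25; 52A41

**Keywords:** generalized fractional programming; global optimization; approximation algorithm; computational complexity; dominance rank

## 1 Introduction

Consider the nonconvex problem

$$
(P):\quad
\begin{cases}
\min\ f(x)=G(y_1(x),\dots,y_p(x)),\qquad y_i(x)=\dfrac{h_{2i-1}(x)}{h_{2i}(x)},\\[2mm]
\text{s.t. } x\in\Omega,
\end{cases}
$$

where $\Omega\subset\mathbb R^n$ is nonempty, compact and convex, and the affine functions $h_1,\dots,h_{2p}$ are positive on $\Omega$. As in Shen, Zhang and Wang [1], the function $G:\mathbb R^p_+\to\mathbb R_+$ is continuous and satisfies, for some $k\ge1$,

- (G1) $G(y)\le G(y')$ whenever $y\le y'$;
- (G2) $\delta^kG(y)\le G(\delta y)$ whenever $0<\delta<1$.

We access $G$ through an evaluation oracle. Three familiar models have this form.

(a) *Sums of ratios* [2]: $G(y)=\sum_i y_i$, with $k=1$ for every $p$.

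(b) *Multiplicative programs*: $G(y)=\prod_i y_i$, with $k=p$. These are NP-hard already for two factors [3]. The geometric mean has the same minimizers and has $k=1$.

(c) *Polynomials in the ratios*: $G$ has nonnegative coefficients and degree at most $k$.

**Definition 1** Let $0<\varepsilon\le1$. A point $\bar x\in\Omega$ is an *$\varepsilon$-approximation solution* of (P) if $f(\bar x)\le(1+\varepsilon)\min_\Omega f$. A *polynomial time approximation scheme* (PTAS) finds such a point in polynomial time for each fixed $\varepsilon$.

When $p$ is fixed and $\Omega$ is a polytope, schemes that are also polynomial in $1/\varepsilon$ are known [1, 4, 5]. Related schemes treat low-rank objectives [6, 7] and approximate Pareto sets [8]. They search a geometric grid with one axis for each term, so their cost is exponential in the number of terms. Shen, Zhang and Wang point out this growth and call for a more sophisticated approach [1, Remarks 1 and 2].

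For many terms, covering arguments give algorithms and bounds with *additive* error [9–11]. To obtain relative error from them, one must divide the tolerance by the factor by which the functions vary over $\Omega$. That factor can be exponential in the input size, and it enters the exponent of the running time. For the special case of Euclidean distances to $p$ points, terminal embeddings [12] reduce the dimension with relative error. We know of no earlier result that determines the feasible sets on which (P) can be approximated for unrestricted $p$.

This article gives such a characterization in terms of the following invariant. Write $\mathcal P(D)$ for the cone of affine functions that are nonnegative on $D$.

**Definition 2** Let $D$ be a nonempty closed convex set. A *dominant system* of size $d$ in $D$ consists of functions $g_1,\dots,g_d\in\mathcal P(D)$ and points $x_1,\dots,x_d\in D$ such that

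$$g_i(x_i)>\sum_{j\ne i}g_j(x_i),\qquad i=1,\dots,d.$$

The *dominance rank* $\rho(D)$ is the largest size of a dominant system.

An $n$-dimensional polytope has dominance rank $n+1$, whereas an ellipsoid of any dimension has dominance rank at most $3$. To measure the range of the data, let

$$0<l_i\le \frac{h_i(x)}{h_1(x)}\le u_i\quad(x\in\Omega),\qquad R=2+\max_{1\le i\le 2p}\log_2\frac{u_i}{l_i}. \tag{1.1}$$

Any valid bounds may be used in the algorithms. In the lower bounds, $l_i$ and $u_i$ are the exact extreme values. Our results are as follows.

1. Suppose that all $h_i$ are nonnegative on a closed convex set $D\supseteq\Omega$ with $\rho(D)\le\rho$. Then an $\varepsilon$-approximation solution is found with $R^{4\rho^2}(2p)^{C(\rho,k,\varepsilon)}$ single-ratio problems over $\Omega$ and evaluations of $G$ (Theorems 2 and 3). The algorithm uses the number $\rho$ but does not need to know $D$. For rational polytopes $\Omega$ and fixed $\rho,k$, it is a PTAS whose subproblems are linear programs.

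2. The dominance rank is bounded independently of the dimension for $\ell_q$-balls with fixed $1<q<\infty$, for sets defined by boundedly many convex polynomial inequalities of bounded degree, and for sections of cones with bounded barrier parameter (Theorem 4). If $\Omega$ is such a set, we may take $D=\Omega$, and nothing is required of the ratios beyond positivity.

3. For a given ellipsoid $D$ and fixed $k$, the exponent of $p$ can be reduced to $O(1/\varepsilon^2)$. This order is optimal for the number of evaluations of $G$ (Theorems 5 and 6).

4. A family of feasible sets admits approximation with a number of evaluations polynomial in $p$ and $R$ if and only if its dominance rank is bounded (Theorem 7). If large dominant systems can be constructed in polynomial time, then sums of ratios over the family are NP-hard to approximate within any constant factor (Theorem 8).

Several tools in the proofs are borrowed. Theorem 1 combines a leave-one-out argument, as in the sampling lemma of [13], with a minimax step of the kind used for sample compression [14]. The property established in Lemma 2 is B-convexity [15], and Lemma 3 is an elementary form of results of Pisier and Maurey [16, 17]. Sparsifying first in a normed space and then in its dual comes from the duality theory of metric entropy [18]. The closest relative of $\rho(D)$ known to us is the Nesterov–Nemirovskii lower bound on barrier parameters [19, Theorem 4.3.1].

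Section 2 derives the geometric consequences of bounded dominance rank. Section 3 presents the algorithm and its complexity. Section 4 treats examples and proves the lower bounds. Sections 5 and 6 discuss the results and conclude.

## 2 Geometric reformulation of the problem

Throughout this section, $D$ is a nonempty closed convex set, $\rho\ge\rho(D)$ is an integer, and inequalities between functions are meant on $D$. Terms may be repeated in all sums and averages. Every subsystem of a dominant system is dominant, since the omitted terms are nonnegative.

Let $K(D)$ be the closed cone generated by $D\times\{1\}$. We identify affine functions on $\mathbb R^n$ with linear functions on $\mathbb R^{n+1}$, so that $\mathcal P(D)$ is the dual cone of $K(D)$. Points and functions then play symmetric roles.

**Lemma 1** *The following are equivalent.*

(i) $\rho(D)\ge d$.

(ii) *There are $g_i\in\mathcal P(D)$, $x_i\in D$ and $\lambda_i\ge0$, $i=1,\dots,d$, with $\lambda_ig_i(x_i)>\sum_{j\ne i}\lambda_jg_i(x_j)$ for all $i$.*

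(iii) *There are $z_1,\dots,z_d\in K(D)$ with $\sum_{j\ne i}z_j-z_i\notin K(D)$ for all $i$.*

*Proof* Let $M$ be a nonnegative matrix that is strictly diagonally dominant by rows. After scaling its rows, $M=I+N$, where $N\ge0$ has zero diagonal and row sums less than $1$. The vector $\mu^\top=\mathbf 1^\top\sum_{t\ge0}N^t$ is positive and satisfies $\mu^\top-\mu^\top N=\mathbf 1^\top$. Multiplying row $i$ by $\mu_i$ therefore makes $M$ strictly diagonally dominant by columns.

Applied to $M_{ij}=\lambda_jg_i(x_j)$, this shows that (ii) implies (i), because (ii) forces every $\lambda_j$ to be positive. Applied to $M_{ij}=g_j(x_i)$, it shows that (i) implies (ii).

Condition (ii) gives (iii) with $z_j=\lambda_j(x_j,1)$. Given (iii), separation yields $g_i\in\mathcal P(D)$ with $g_i(z_i)>\sum_{j\ne i}g_i(z_j)$. These strict inequalities persist when each $z_j$ is replaced by a nearby vector $\lambda_j(x_j,1)$, which gives (ii). $\square$

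The first consequence of bounded rank is that any number of nonnegative affine functions are dominated by a sum of a few of them.

**Theorem 1** *For any $g_1,\dots,g_N\in\mathcal P(D)$ there is a sum $s$ of $4\rho^2$ of these functions such that $g_i\le s$ for every $i$.*

*Proof* We first claim that, for any finitely supported probability distribution $\pi$ on $\mathcal P(D)$, some sum $T$ of $2\rho$ members of its support satisfies

$$\pi\{g: g\le T\}\ge\frac{\rho+1}{2\rho+1}>\frac12. \tag{2.1}$$

Draw $2\rho+1$ independent samples from $\pi$. Call a position exceptional if its function exceeds the sum of the other samples at some point of $D$. The exceptional positions form a dominant system, so there are at most $\rho$ of them. By symmetry, the last position is exceptional with probability at most $\rho/(2\rho+1)$. Some outcome of the first $2\rho$ samples therefore gives (2.1).

Now consider the finite game in which one player chooses $i$, the other chooses a sum $T$ of $2\rho$ of the functions $g_1,\dots,g_N$, and the second player wins if $g_i\le T$. By the claim and the minimax theorem, there is a distribution $\mu$ on these sums with

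$$\mu\{T:g_i\le T\}>\tfrac12\quad\text{for every } i.$$

Apply the claim again, this time to $\mu$. It gives a sum $s$ of $2\rho$ such sums with $\mu\{T:T\le s\}>1/2$. For each $i$ the two events intersect, so $g_i\le T\le s$ for some $T$. $\square$

We shall use $s$ as a common denominator. Fix $s\in\mathcal P(D)$ such that $D_s=\{x\in D:s(x)>0\}$ is nonempty. Let $X_s$ be the space of affine functions $v$ on $D$ with $|v|\le cs$ for some $c\ge0$, and let $\|v\|$ be the least such $c$. This is a finite-dimensional normed space. Each $x\in D_s$ defines a linear functional $\xi_x$ on $X_s$, with

$$\xi_x(v)=\frac{v(x)}{s(x)},\qquad \|v\|=\sup_{x\in D_s}|\xi_x(v)|.$$

For convex weights $\theta_j$, direct substitution shows that

$$\sum_j\theta_j\xi_{x_j}=\xi_{\bar x},\qquad \bar x=\frac{\sum_j\theta_jx_j/s(x_j)}{\sum_j\theta_j/s(x_j)}. \tag{2.2}$$

Hence, by the bipolar theorem, the functionals $\lambda\xi_x-(1-\lambda)\xi_{x'}$ with $0\le\lambda\le1$ and $x,x'\in D_s$ are dense in the unit ball of the dual space $X_s^*$.

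**Lemma 2** *Let $d=2\rho+1$. In each of $X_s$ and $X_s^*$, any $d$ vectors of the unit ball have a signed sum of norm at most $d-1$.*

*Proof* Suppose that $v_1,\dots,v_d\in X_s$ are a counterexample. For each $i$ there are then $x_i\in D_s$ and $e_i\in\{-1,1\}$ with

$$e_i\Big(v_i-\sum_{j\ne i}v_j\Big)(x_i)>(d-1)s(x_i).$$

It follows that

$$(s+e_iv_i)(x_i)-\sum_{j\ne i}(s+e_iv_j)(x_i)>s(x_i)>0.$$

The functions $s\pm v_j$ belong to $\mathcal P(D)$, and some $\rho+1$ indices share the same sign $e_i$. These indices give a dominant system of size $\rho+1$, a contradiction.

Next suppose that $\phi_1,\dots,\phi_d\in X_s^*$ are a counterexample. By density we may assume $\phi_j=\lambda_j\xi_{x_j}-(1-\lambda_j)\xi_{x_j'}$. For each $i$ choose $v_i$ with $\|v_i\|\le1$ and $\phi_i(v_i)-\sum_{j\ne i}\phi_j(v_i)>d-1$. Define nonnegative matrices by

$$M^+_{ij}=\frac{\lambda_j}{s(x_j)}(s+v_i)(x_j),\qquad M^-_{ij}=\frac{1-\lambda_j}{s(x'_j)}(s-v_i)(x'_j).$$

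Their sum has entries $M_{ij}=1+\phi_j(v_i)\le2$. Thus

$$M_{ii}-\sum_{j\ne i}M_{ij}>1\ge \tfrac12M_{ii}.$$

For each $i$, one of the two signs therefore satisfies

$$M^\pm_{ii}\ge \tfrac12M_{ii}>\sum_{j\ne i}M_{ij}\ge\sum_{j\ne i}M^\pm_{ij}.$$

Some $\rho+1$ indices share this sign. They satisfy Lemma 1(ii), again a contradiction. $\square$

**Lemma 3** *Let $d=2\rho+1$ and $\kappa=1/(d\ln d)$. Let $Z$ be a finite subset of the unit ball of $X_s$ or of $X_s^*$. For every integer $r\ge1$, each point of $\operatorname{conv}Z$ lies within distance $d^3r^{-\kappa}$ of an average of $r$ elements of $Z$.*

*Proof* By Lemma 2 and induction on $t$, any $d^t$ vectors of the unit ball have a signed sum of norm at most $(d-1)^t$. Note that $d-1\le de^{-1/d}=d^{1-\kappa}$. Padding with zero vectors, we see that any $N$ vectors of the unit ball have a signed sum of norm at most $dN^{1-\kappa}$.

Take an average of $2N$ elements $z_1,\dots,z_{2N}$ of $Z$, and apply this bound to the vectors $(z_{2j}-z_{2j-1})/2$. The signs select one element from each pair. The average of the selected elements differs from the original average by at most $dN^{-\kappa}$.

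Repeated halving turns an average of $2^tr$ elements into an average of $r$ elements, with total error at most

$$\frac{d\,r^{-\kappa}}{1-2^{-\kappa}}\le\frac{2d}{\kappa}\,r^{-\kappa}\le d^3r^{-\kappa}.$$

Every point of $\operatorname{conv}Z$ is a limit of averages of $2^tr$ elements as $t\to\infty$. There are only finitely many averages of $r$ elements, so the bound passes to the limit. $\square$

## 3 The approximation algorithm

### 3.1 The algorithm and its convergence

In this section we are given an integer $\rho$ for which the following holds.

- (H) There is a closed convex set $D\supseteq\Omega$ with $\rho(D)\le\rho$ and $h_1,\dots,h_{2p}\in\mathcal P(D)$.

The algorithm uses a geometric grid to guess the common denominator of Theorem 1. This involves only $4\rho^2$ of the functions at a time. It then solves single-ratio problems with that denominator and averages their solutions.

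---

**Algorithm 1**

**Initialization.** Set

$$d=2\rho+1,\quad \sigma=4\rho^2,\quad \eta=\frac{\varepsilon}{6k},\quad \gamma=\frac{\eta}{26\sigma^2},\quad r=\big\lceil(d^3/\gamma)^{d\ln d}\big\rceil.$$

Let $\Gamma_i$ be the set of integer powers of $2$ in $[l_i,2u_i)$. Let $\mathcal S$ be the set of all sums of $\sigma$ functions of the form $h_i/t$ with $t\in\Gamma_i$. Set $\mathcal X=\emptyset$.

**Iteration steps.** For each $s\in\mathcal S$, do the following.

**(k1)** For each $i$, find $w_i$ with $\frac12\max_\Omega(h_i/s)\le w_i\le\max_\Omega(h_i/s)$. Put $v_i=h_i/w_i$.

**(k2)** For each average $g$ of $r$ of the functions $\pm v_1,\dots,\pm v_{2p}$, find $x_g\in\Omega$ that maximizes $g/s$ over $\Omega$ to within additive error $\gamma$.

**(k3)** For each $r$-tuple $x_1,\dots,x_r$ of points found in (k2), add to $\mathcal X$ the point

$$\bar x=\frac{\sum_j x_j/s(x_j)}{\sum_j1/s(x_j)}.$$

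**Output.** Return a point of $\mathcal X$ with the least value of $f$.

---

**Theorem 2** *Assume (H). Then $\mathcal X\subseteq\Omega$, and for every $x^*\in\Omega$ there is $\bar x\in\mathcal X$ with*

$$e^{-3\eta}\le\frac{y_i(\bar x)}{y_i(x^*)}\le e^{3\eta},\qquad i=1,\dots,p. \tag{3.1}$$

*In particular, Algorithm 1 returns an $\varepsilon$-approximation solution of (P).*

*Proof* The inclusion follows from the convexity of $\Omega$. Fix $x^*\in\Omega$, and choose $t_i\in\Gamma_i$ with

$$t_i/2<h_i(x^*)/h_1(x^*)\le t_i.$$

Theorem 1, applied to the functions $h_i/t_i$, gives $s\in\mathcal S$ such that $0\le h_i\le t_is$ on $D$ for all $i$, and $s(x^*)\le\sigma h_1(x^*)$. Consider the iteration for this $s$, and write $\xi^*=\xi_{x^*}$.

We have $h_i(x^*)/s(x^*)>t_i/(2\sigma)$ and $h_i/s\le t_i$ on $\Omega$. Hence $t_i/(4\sigma)\le w_i\le t_i$, and

$$\|v_i\|\le4\sigma,\qquad \xi^*(v_i)\ge\frac1{2\sigma},\qquad i=1,\dots,2p. \tag{3.2}$$

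Let $V=\operatorname{conv}\{\pm v_1,\dots,\pm v_{2p}\}$, and let $Z$ be the set of functionals $\xi_{x_g}$ arising in (k2). The choice of $r$ ensures $d^3r^{-\kappa}\le\gamma$. By Lemma 3 in $X_s$, for each $v\in V$ some average $g$ in (k2) satisfies $\|v-g\|\le4\sigma\gamma$. Then

$$\xi^*(v)\le\xi^*(g)+4\sigma\gamma\le\xi_{x_g}(g)+\gamma+4\sigma\gamma\le\xi_{x_g}(v)+9\sigma\gamma.$$

By the minimax theorem there is a single $\phi\in\operatorname{conv}Z$ with $\xi^*(v)-\phi(v)\le9\sigma\gamma$ for all $v\in V$. Since $V$ is symmetric, $|\xi^*(v_i)-\phi(v_i)|\le9\sigma\gamma$ for all $i$.

By Lemma 3 in $X_s^*$, some average of $r$ elements of $Z$ lies within distance $\gamma$ of $\phi$. By (2.2), this average is $\xi_{\bar x}$ for a point $\bar x$ produced in (k3). Therefore

$$|\xi_{\bar x}(v_i)-\xi^*(v_i)|\le13\sigma\gamma=\frac{\eta}{2\sigma},\qquad i=1,\dots,2p. \tag{3.3}$$

By (3.2), the quotient of $h_i(\bar x)/s(\bar x)$ by $h_i(x^*)/s(x^*)$ lies in $[1-\eta,1+\eta]$. The denominator $s$ cancels in each ratio $y_i$. As $(1+\eta)/(1-\eta)\le e^{3\eta}$, we obtain (3.1).

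Finally, let $x^*$ be optimal. By (G1) and (G2),

$$f(\bar x)\le e^{3k\eta}f(x^*)=e^{\varepsilon/2}f(x^*)\le(1+\varepsilon)f(x^*).\qquad\square$$

### 3.2 The complexity of the algorithm

**Theorem 3** *Algorithm 1 solves at most $2(2pR)^{4\rho^2}(4p)^r$ single-ratio problems and evaluates $G$ at most*

$$(2pR)^{4\rho^2}(4p)^{r^2}$$

*times, where $r=(2k\rho/\varepsilon)^{O(\rho\log(2\rho))}$. For fixed $\rho$ and $k$, it is a PTAS on the instances satisfying (H) with rational $h_i$, in each of the following cases:*

(i) *$\Omega$ is a polytope given by rational linear inequalities;*

(ii) *$\Omega$ has a polynomial time membership test, and the input includes a ball contained in $\Omega$, a ball containing $\Omega$, and positive lower bounds for the $h_i$ on $\Omega$, all with rational data.*

*Proof* We have $|\Gamma_i|\le R$, so $|\mathcal S|\le(2pR)^\sigma$. For each $s$, step (k1) solves $2p$ problems, step (k2) solves at most $(4p)^r$ problems, and step (k3) forms at most $(4p)^{r^2}$ points.

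In case (i), each single-ratio problem is a linear program by the Charnes–Cooper transformation [20]. The exact bounds in (1.1) are found in the same way. They have polynomial encoding length, so $R$ is polynomial in the input size.

In case (ii), the input supplies bounds (1.1) of polynomial encoding length. Linear functions can be optimized over $\Omega$ in time polynomial in the input size and the number of accurate digits [21, Section 4.3]. A small contraction towards the center of the inner ball makes the resulting point feasible. Bisection on $\theta$, using the objective $g-\theta s$, then meets the tolerances of (k1) and (k2) in polynomial time.

In both cases $r$ is constant for fixed $\rho,k,\varepsilon$, and all points formed in (k3) have polynomial encoding length. $\square$

**Remark 1** The list $\mathcal X$ depends on $G$ only through $k$. By (3.1), it also solves the maximization problem to within a factor $1+\varepsilon$, and it is an approximate Pareto set for the $p$ ratios.

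## 4 Examples

### 4.1 Sets of bounded dominance rank

We begin with some notation for an ellipsoid $D=\{x:(x-x^0)^\top Q(x-x^0)\le1\}$, where $Q$ is positive definite. For affine functions $v,w$ put

$$[v,w]=v(x^0)w(x^0)-\nabla v^\top Q^{-1}\nabla w.$$

Then $\mathcal P(D)$ is the Lorentz cone $\{v:v(x^0)\ge0,\ [v,v]\ge0\}$. Let $s$ be a nonzero element of this cone. If $[s,s]=0$, then $s$ spans an extreme ray, so every $v$ with $0\le v\le cs$ is a multiple of $s$.

If $[s,s]>0$, every $v$ has a unique decomposition $v=as+v'$ with $[v',s]=0$. The formula $|v'|^2=-[v',v']/[s,s]$ defines a Euclidean norm on the second component. In these coordinates,

$$v\in\mathcal P(D)\iff a\ge|v'|,\qquad\text{and hence}\qquad \|v\|=|a|+|v'|\ \text{ in } X_s. \tag{4.1}$$

**Theorem 4** *The following hold for nonempty closed convex sets.*

(a) *$\rho(D)\le\dim D+1$, with equality for polytopes.*

(b) *$\rho(D_1\cap D_2)\le\rho(D_1)+\rho(D_2)$, and $\rho(T^{-1}(D))\le\rho(D)$ for an affine map $T$, whenever the sets on the left are nonempty.*

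(c) *An ellipsoid has dominance rank at most $3$.*

(d) *If $D=\{x:F(x)\le0\}$, where $F$ is a convex polynomial on $\mathbb R^n$ of degree at most $m$, with $m\ge1$, then $\rho(D)\le16m^2+4$.*

(e) *For $1<q<\infty$, the dominance rank of the unit $\ell_q$-ball is bounded by a constant depending only on $q$.*

(f) *If $D=\{x:Ax+b\in C\}$, where $C$ is a closed convex cone with nonempty interior and a $\nu$-self-concordant barrier, then $\rho(D)\le2\nu+1$.*

*Proof* (a) The matrix $(g_j(x_i))$ of a dominant system is strictly diagonally dominant, hence nonsingular. Its rank is at most $\dim D+1$.

For a polytope of dimension $m$, take a chain of faces $\emptyset=F_{-1}\subsetneq F_0\subsetneq\dots\subsetneq F_m=D$. Choose $x_i\in F_i\setminus F_{i-1}$, and choose $g_i\in\mathcal P(D)$ whose zero set in $D$ is $F_{i-1}$. Then $g_i(x_i)>0$, and $g_j(x_i)=0$ for $j>i$. Multiplying $g_1,g_2,\dots$ in turn by large constants gives a dominant system of size $m+1$.

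(b) The cone $K(D)$ consists of the vectors $(tx,t)$ with $x\in D$ and $t>0$, together with the vectors $(x,0)$ with $x$ in the recession cone of $D$ [22, Section 8]. Consequently $K(D_1\cap D_2)=K(D_1)\cap K(D_2)$, and $K(T^{-1}(D))$ is a linear preimage of $K(D)$. The second inequality now follows from Lemma 1(iii).

For the first, take $z_1,\dots,z_d$ as in Lemma 1(iii) for $D_1\cap D_2$. Let $I_t$ be the set of $i$ with $\sum_{j\ne i}z_j-z_i\notin K(D_t)$. This relation persists when the sum is restricted to $I_t$, so $|I_t|\le\rho(D_t)$. Every index lies in $I_1$ or $I_2$.

(c) Given a dominant system, put $s=\sum_ig_i$. If $[s,s]=0$, the $g_i$ are proportional, and the system has size $1$. Otherwise write $g_i=a_is+g_i'$, so that $\sum_ia_i=1$. By (4.1), $g_i\le2a_is$. Dominance gives $2g_i(x_i)>s(x_i)$, so every $a_i$ exceeds $1/4$.

(d), (e) Let $D=\{F\le0\}$ with $F$ convex and differentiable, and put $\beta_x(v)=F(x+v)-F(x)-\nabla F(x)^\top v$. Suppose that, for some $L\ge1$,

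$$\beta_x(-v/L)\le\beta_x(v)\qquad\text{for all }x,v. \tag{4.2}$$

This is a form of the quasisymmetry condition studied by Benoist [23]. We show that it implies $\rho(D)<4(L+1)$.

Take a system of size $d$ as in Lemma 1(ii), with $\sum_j\lambda_j=1$. Put

$$\bar x=\sum_j\lambda_jx_j,\qquad \Delta=-F(\bar x),\qquad e_j=\Delta-\nabla F(\bar x)^\top(x_j-\bar x).$$

Then $\sum_j\lambda_je_j=\Delta$, and $F(x_j)\le0$ gives $e_j\ge\beta_{\bar x}(x_j-\bar x)\ge0$. If $d\ge4(L+1)$, some index $i$ satisfies both

$$2(L+1)\lambda_i\le1\qquad\text{and}\qquad 2(L+1)\lambda_ie_i\le\Delta,$$

because fewer than $2(L+1)$ indices violate each inequality. Put $\mu=2\lambda_i/(1-2\lambda_i)\le1/L$ and $x'=\bar x-\mu(x_i-\bar x)$. Convexity of $\beta_{\bar x}$ and (4.2) give $\beta_{\bar x}(x'-\bar x)\le\mu Le_i$. Hence

$$F(x')\le-\Delta+\mu(e_i-\Delta)+\mu Le_i=(1+\mu)\big(2(L+1)\lambda_ie_i-\Delta\big)\le0,$$

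so $x'\in D$. But $g_i(x')=(1+\mu)\big(g_i(\bar x)-2\lambda_ig_i(x_i)\big)<0$, a contradiction.

For (d), the polynomial $\varphi(t)=\beta_x(tv)$ is convex and nonnegative, and $\varphi(0)=0$. Thus $0\le\varphi\le\varphi(1)$ on $[0,1]$. The extremal property of the Chebyshev polynomial $T_m$ gives

$$\varphi(-1/m^2)\le T_m(1+2/m^2)\,\varphi(1)\le\cosh(2)\,\varphi(1)\le4\varphi(1).$$

By convexity, (4.2) holds with $L=4m^2$.

For (e), take $F(x)=\sum_j|x_j|^q-1$. It suffices to prove (4.2) in one variable. For $v\ne0$, the quotient $\beta_x(-v)/\beta_x(v)$ equals $1$ if $x=0$. Otherwise it is a continuous function of $v/x\ne0$ that tends to $1$ as $v/x\to0$ and as $v/x\to\pm\infty$. It is therefore bounded by some $L\ge1$ depending only on $q$, and convexity gives (4.2).

(f) We use the following consequence of [19, Theorem 4.3.1]. If $\bar c\in\operatorname{int}C$ and $c_1,\dots,c_N\in C$ satisfy $\bar c-\sum_ic_i\in C$ and $\bar c-2c_i\notin C$ for every $i$, then $\nu\ge N/2$.

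Here $K(D)=\{(x,t):t\ge0,\ Ax+tb\in C\}$. Take $z_j=(x_j,t_j)$, $j=1,\dots,d$, as in Lemma 1(iii), and put $c_j=Ax_j+t_jb$. At most one index has $t_i>\sum_{j\ne i}t_j$. Every other index satisfies $\sum_jc_j-2c_i\notin C$. Adding a small interior vector of $C$ to $\sum_jc_j$ gives a suitable $\bar c$, so $\nu\ge(d-1)/2$. $\square$

**Example 1** Let $\Omega$ be compact and defined by $\ell\ge1$ convex polynomial inequalities of degree at most $m$ and any number of linear equations. By (b) and (d), *every* instance of (P) over $\Omega$ satisfies (H) with $\rho=\ell(16m^2+4)$.

**Example 2** Consider minimizing $G(\|x-c_1\|_2^2+b_1,\dots,\|x-c_p\|_2^2+b_p)$, with all $b_i>0$, over an arbitrary compact convex set $\Omega_0$. Example 4 of [1] has this form. Replace $\|x\|_2^2$ by a new variable $z$. The arguments of $G$ become affine functions that are positive on $D=\{(x,z):\|x\|_2^2\le z\}$, and $\rho(D)\le68$ by (d). By (G1), the problem is equivalent to (P) over $\{(x,z)\in D:x\in\Omega_0,\ z\le M\}$, for any $M\ge\max_{\Omega_0}\|x\|_2^2$. Thus (H) holds with an absolute constant, whatever $\Omega_0$, $n$ and $p$ are.

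### 4.2 The optimal exponent for ellipsoids

When $D$ is a known ellipsoid, steps (k2) and (k3) can be replaced by linear feasibility tests. The candidates come from the perceptron argument used for covering numbers in [11].

**Theorem 5** *Suppose that an ellipsoid $D\supseteq\Omega$ is given and that all $h_i\in\mathcal P(D)$. Then an $\varepsilon$-approximation solution of (P) can be found with $R^{36}(2p)^{O(k^2/\varepsilon^2)}$ single-ratio problems, linear feasibility problems over $\Omega$, and evaluations of $G$.*

*Proof* Take $\rho=3$, so that $\sigma=36$. Put $\Lambda=4\sigma$ and $\theta=\eta/(4\sigma)$. Start $\mathcal X$ with any point of $\Omega$. For each $s\in\mathcal S$ with $[s,s]>0$, perform (k1) and define

$$\langle v,w\rangle=\frac{2[v,s][w,s]}{[s,s]^2}-\frac{[v,w]}{[s,s]}.$$

For each sum $w$ of at most $2\Lambda^2/\theta^2$ terms $\pm(\theta/\Lambda^2)v_i$, including the empty sum, test the system

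$$x\in\Omega,\qquad |v_i(x)-\langle w,v_i\rangle s(x)|\le\theta s(x),\quad i=1,\dots,2p. \tag{4.3}$$

If it is feasible, add a solution to $\mathcal X$. Return the best point of $\mathcal X$. The stated count follows from $\Lambda^2/\theta^2=O(k^2/\varepsilon^2)$.

Fix an optimal $x^*$, and choose $s$ as in the proof of Theorem 2. If $[s,s]=0$, all $h_i$ are multiples of $s$, and $f$ is constant. Otherwise, for $v=as+v'$ we have $\langle v,v\rangle=a^2+|v'|^2$. By (4.1),

$$\langle v,v\rangle\le\|v\|^2\le2\langle v,v\rangle.$$

Thus $\langle v_i,v_i\rangle\le\Lambda^2$, and $\xi^*=\langle w^*,\cdot\rangle$ for some $w^*$ with $\langle w^*,w^*\rangle\le2$.

Start from $w=0$. While $e\langle w^*-w,v_i\rangle>\theta$ for some $i$ and some sign $e$, add $e(\theta/\Lambda^2)v_i$ to $w$. Each step decreases $\langle w^*-w,w^*-w\rangle$ by more than $\theta^2/\Lambda^2$. The process therefore stops at one of the enumerated sums $w$, and $x^*$ satisfies (4.3) for this $w$.

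Any solution $\bar x$ of the same system has $|\xi_{\bar x}(v_i)-\xi^*(v_i)|\le2\theta=\eta/(2\sigma)$. This is the bound (3.3), and the proof ends as for Theorem 2. $\square$

In the lower bounds on evaluations, an algorithm knows $\Omega$ and the $h_i$, may be randomized, and has unlimited computing time. It may evaluate $G$ anywhere in $\mathbb R_+^p$ and must succeed with probability at least $1/2$ on every instance.

**Lemma 4** *Fix $\Omega$ and the ratios. Let $G_0$ and a finite family $(G_A)$ satisfy (G1) and (G2) with $k=1$. Suppose that, for each $y$, at most a fraction $\zeta$ of the indices $A$ satisfy $G_A(y)\ne G_0(y)$. Suppose also that each acceptable output $x$ for $G_A$ satisfies $G_A(y(x))\ne G_0(y(x))$. Then every algorithm needs at least $1/(2\zeta)-1$ evaluations in the worst case.*

*Proof* Let the algorithm use at most $N$ evaluations. Fix its random choices and run it on $G_0$. Its queries and the ratio vector of its output form at most $N+1$ vectors. If $G_A$ agrees with $G_0$ on all of them, the run on $G_A$ is identical and fails. For a uniformly random $A$, the success probability is therefore at most $(N+1)\zeta$. $\square$

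**Theorem 6** *Let $q\ge2$ be an integer, $0<\varepsilon\le1/4$, $m=\lfloor(4\varepsilon)^{-q}\rfloor$ and $p\ge2^qm$. Over the unit $\ell_q$-ball in $\mathbb R^p$, finding an $\varepsilon$-approximation solution of (P) requires at least*

$$\frac12\Big(\frac{p}{2^qm}\Big)^m-1$$

*evaluations of $G$ in the worst case, even when $k=1$ and $R<6$.*

*Proof* Take $y_i(x)=2-x_i$, with denominators $1$. Let $G_0(y)$ be the $(2^qm)$th smallest coordinate of $y$. For each $m$-element set $A\subseteq\{1,\dots,p\}$, put

$$G_A(y)=\min\Big\{G_0(y),\ \max_{i\in A}y_i\Big\}. \tag{4.4}$$

These functions are continuous, monotone and homogeneous of degree $1$.

Let $b=m^{-1/q}\ge4\varepsilon$. On the ball, $G_0(y(x))\ge2-b/2$. The point with coordinates $b$ on $A$ and $0$ elsewhere gives $G_A\le2-b$. Since $(1+\varepsilon)(2-b)<2-b/2$, every acceptable output distinguishes $G_A$ from $G_0$.

If $G_A(y)\ne G_0(y)$, then $A\subseteq\{i:y_i<G_0(y)\}$, a set of fewer than $2^qm$ indices. Lemma 4 applies with $\zeta=(2^qm/p)^m$. $\square$

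For $q=2$, the exponent is $m=\lfloor1/(16\varepsilon^2)\rfloor$. This matches Theorem 5 up to a constant factor.

### 4.3 Sets of unbounded dominance rank

A large dominant system yields affine functions whose values can be made large or small independently.

**Lemma 5** *Let $m\ge1$ be an integer, $0<\tau\le1$ and $\rho(\Omega)\ge3m^2/\tau$. There are affine functions $a_1,\dots,a_m$, positive on $\Omega$, with the following properties.*

(i) *$a_i\le(4m/\tau)a_j$ on $\Omega$ for all $i,j$.*

(ii) *For each nonempty $A\subseteq\{1,\dots,m\}$ there are $x_A\in\Omega$ and $c_A>0$ such that $1\le c_Aa_i(x_A)\le3$ for $i\in A$, and $c_Aa_i(x_A)\le2\tau$ for $i\notin A$.*

*For rational $\tau$, the functions can be computed in polynomial time from a rational dominant system of size $\lceil3m^2/\tau\rceil$.*

*Proof* By Lemma 1 there are at least $3m^2/\tau$ pairs $g_i\in\mathcal P(\Omega)$, $z_i=\lambda_i(x_i,1)$ with $g_i(z_i)=1$ and $\sum_{j\ne i}g_i(z_j)<1$. The weights are obtained by solving one linear system.

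Join distinct indices $i$ and $j$ by an edge if $g_i(z_j)>\tau/m$ or $g_j(z_i)>\tau/m$. Each $g_i$ accounts for fewer than $m/\tau$ edges. Every nonempty induced subgraph therefore has a vertex of degree less than $2m/\tau$. Repeatedly select such a vertex and delete it together with its neighbors. Each round removes fewer than $3m/\tau$ vertices, so we obtain $m$ pairwise nonadjacent indices. Keep only these and number them $1,\dots,m$. Now $\sum_{j\ne i}g_i(z_j)\le\tau$.

Define

$$H=\Big(\sum_j\lambda_j\Big)^{-1}+\sum_ig_i,\qquad a_i=g_i+\frac{\tau}{3m}H.$$

Since $H>0$ and $0\le g_i\le H$ on $\Omega$, property (i) holds. Write $z_A=\sum_{j\in A}z_j=c_A(x_A,1)$. Then $g_i(z_A)$ lies in $[1,1+\tau]$ for $i\in A$ and in $[0,\tau]$ otherwise. Also $H(z_A)\le1+2m\le3m$. This proves (ii). $\square$

**Theorem 7** *For a family $\mathcal F$ of nonempty compact convex sets of arbitrary dimensions, the following are equivalent.*

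(a) $\sup_{\Omega\in\mathcal F}\rho(\Omega)<\infty$.

(b) *For every fixed $k$ and $\varepsilon$, an $\varepsilon$-approximation solution of (P) over any $\Omega\in\mathcal F$ can be found deterministically with a number of evaluations of $G$ polynomial in $p$ and $R$.*

(c) *For $k=1$ and some constant $\alpha\ge1$, a randomized algorithm approximates (P) over any $\Omega\in\mathcal F$ within the factor $\alpha$, using $2^{o(p)}R^{O(1)}$ evaluations.*

*The bounds in (b) and (c) are required to be uniform over $\mathcal F$.*

*Proof* Theorems 2 and 3 with $D=\Omega$ show that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails, and fix $\alpha\ge1$. For any even $p$, apply Lemma 5 with $m=p$ and $\tau=1/(4\alpha)$ to a member of $\mathcal F$ of sufficiently large rank. Divide the indices into pairs, write $i'$ for the partner of $i$, and put $y_i=a_{i'}/a_i$. By Lemma 5(i), $R=O(\log(\alpha p))$.

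Let $G_0(y)=\min_i\max\{y_i,y_{i'}\}$. For each set $A$ containing exactly one index from every pair, define $G_A$ by (4.4). If $G_A(y)\ne G_0(y)$, then $y_i<y_{i'}$ for all $i\in A$. For a given $y$, this holds for at most one of the $2^{p/2}$ sets $A$.

On $\Omega$ we have $y_iy_{i'}=1$, so $G_0(y(x))\ge1$. On the other hand, $G_A(y(x_A))\le2\tau=1/(2\alpha)$. A solution within the factor $\alpha$ thus has $G_A\le1/2$ and distinguishes $G_A$ from $G_0$. By Lemma 4, at least $2^{p/2-1}-1$ evaluations are needed. Hence (c) fails. $\square$

The obstruction also applies to the explicit sum of ratios.

**Theorem 8** *Let $\mathcal F$ be a family of nonempty compact convex sets. Suppose that, given $d$, one can construct in time polynomial in $d$ a description of some $\Omega\in\mathcal F$ and a rational dominant system of size $d$ in $\Omega$. Then (P) with $G(y)=\sum_iy_i$ and $\Omega\in\mathcal F$ is NP-hard to approximate within any constant factor.*

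*Proof* Let $E$ be a nonempty collection of nonempty subsets of $\{1,\dots,N\}$. Let $\omega$ be the least size of a set that meets all of them. Approximating $\omega$ within any constant factor is NP-hard [24].

Put $\delta=1/(N^2|E|)$ and $\tau=\delta/(2N)$. Use Lemma 5 with $m=N+1$ to construct $a_0,\dots,a_N$ in polynomial time, and let

$$f=\sum_{i=1}^N\frac{a_i}{a_i+\delta a_0}+\sum_{e\in E}\frac{a_0}{|E|\sum_{i\in e}a_i}.$$

If $A$ consists of $0$ and a smallest hitting set, then

$$f(x_A)\le\omega+2N\tau/\delta+3\le5\omega.$$

Conversely, let $x\in\Omega$. If $f(x)\ge N$, then $f(x)\ge\omega$. Otherwise every $e\in E$ satisfies $\sum_{i\in e}a_i(x)>a_0(x)/(N|E|)$, so it contains an index $i$ with $a_i(x)\ge\delta a_0(x)$. These indices form a hitting set, and each contributes at least $1/2$ to the first sum.

Thus $\omega/2\le\min_\Omega f\le5\omega$. A constant-factor approximation of $\min_\Omega f$ would therefore give one of $\omega$. $\square$

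## 5 Results and discussion

Theorems 4(a) and 7 explain why the exponential growth in [1] cannot be removed for general $G$: polytopes have the largest dominance rank possible in their dimension. For a polyhedral feasible set, our scheme needs the functions to remain nonnegative on an enclosing set of small rank. Fixed $p$ is one such case, since $\{x:h_i(x)\ge0\text{ for all }i\}$ has rank at most $2p+1$ by Theorem 4(a) and (b). In that case the earlier schemes have a much better dependence on $\varepsilon$.

The constants in Algorithm 1 are large, and we make no claim about its practical speed. The algorithm does not verify (H). Since $k$ must be fixed, the guarantee for a product of arbitrarily many ratios is a factor $1+\varepsilon$ on their geometric mean. The characterization in Theorem 7 concerns bounds that are independent of the dimension.

For general sets of fixed rank $\rho$, the best exponent of $p$ remains open. Theorems 3, 4(d) and 6, with $q$ even, place it between $(1/\varepsilon)^{c\sqrt\rho}$ and $(1/\varepsilon)^{C\rho\log\rho}$ for large $\rho$ and sufficiently small $\varepsilon$, where $c,C>0$ are absolute constants.

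## 6 Conclusion

The dominance rank of the feasible sets decides whether generalized fractional programs can be approximated without exponential dependence on the number of ratios. When it is bounded and $k$ is fixed, a number of single-ratio problems and evaluations polynomial in $p$ and $R$ suffices for every fixed relative accuracy, in any dimension and with no restriction on the linear rank of the data. When it is unbounded, exponentially many evaluations are necessary even for a constant factor.
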